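\documentclass{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Prox}{\mathrm{Prox}}

\title{Smoother Losses Need Fewer Accurate Gradients:\\
Optimal Cost Exponents Below the Monte Carlo Threshold\\ and Beyond Convexity}
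\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a gradient of accuracy $\delta$ costs $\delta^{-\gamma}$. Paing and Jacot
showed that for $\gamma>2$ a smooth convex loss can be minimized for the price of one
accurate gradient. They left open the optimal cost for $\gamma<2$ and the non-convex case.
We show that both depend on higher derivatives, although the algorithm sees only gradients.
For convex losses with Lipschitz gradient and Lipschitz $p$-th derivative, in unrestricted
dimension, the minimax expected cost of reaching loss $\varepsilon$ is
$\varepsilon^{-e+o(1)}$ with
\[
e=\max\Big\{\frac12,\ \frac{2+3p\gamma}{3p+1},\ \gamma\Big\}.
\]
For $\frac{p-1}{2p}<\gamma<2$ we determine the cost up to a constant factor, and it is
governed by the iteration count of optimal $p$-th order methods. For non-convex losses of
the same smoothness, with $p\ge2$ and $\gamma>1-\frac1p$, the minimax cost of an
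$\varepsilon$-stationary point is $\Theta(\varepsilon^{-\gamma-1-1/p})$. If $\gamma>1$ and
the loss satisfies a \L ojasiewicz inequality of matching exponent, a deterministic gradient
descent finds such a point at cost $O(\varepsilon^{-\gamma})$, the price of a bounded
number of accurate gradients. This applies to every real-analytic loss with a compact initial
sublevel set, with a constant depending on the loss. The upper bounds rest on one fact: for a
smooth loss, the difference between two nearby gradients is much cheaper than either of them.
\end{abstract}

\section{Introduction}

When gradients come from a discretized PDE, a nested simulation or a learned model, their
accuracy has a price, and the natural unit of compute is one gradient at the accuracy the
problem requires. \citet{pj} take this price to be $\delta^{-\gamma}$ and prove that for
$\gamma>2$ convex optimization is \emph{free}: it costs a bounded number of such units. Two
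questions remain in their work. For $\gamma<2$ their upper and lower exponents,
$\frac{2+3\gamma}4$ and $\gamma$, do not meet. They also ask whether any advantage survives
without convexity.

We answer the first question for every $\gamma<2$ and the second for every $\gamma>1$. If
only the gradient is Lipschitz, we prove that the known upper bounds are optimal in both
cases. If a higher derivative is Lipschitz, both can be beaten by a power of the accuracy,
and we find the best power. In the convex case this has no counterpart with exact gradients,
where quadratics are already the hardest instances \citep{nesterov}. With priced gradients, a
first-order method inherits the iteration count of optimal tensor methods
\citep{ms,ass,kg,chjjs}, and the exponent tends to $\max\{\frac12,\gamma\}$ as the
smoothness grows. In the non-convex case, reaching a stationary point of an analytic loss with
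compact sublevel sets is free for $\gamma>1$, and needs no randomization. The methods
build on gradient extrapolation \citep{cm,he} and recursive preconditioning \citep{st}.
Appendix~\ref{app:related} says what is taken from each.

\section{Setup}

For an integer $p\ge2$, let $\F_p(\beta,L)$ be the class of $C^p$ functions $f:\R^d\to\R$,
in any dimension $d$, such that $\nabla f$ is $\beta$-Lipschitz and $\nabla^pf$ is
$L$-Lipschitz in the Euclidean operator norm. By $p=1$ we mean that only the first condition
is imposed. Algorithms start at $x_0$ and know the parameters of the class. The symbols
$\lesssim$ and $\asymp$ hide constants depending only on $p$ and $\gamma$, and on any
parameter shown as a subscript.

\subsection{The priced gradient oracle}

\begin{assumption}[Hierarchy]\label{ass:h}
For each $k\in\mathbb Z$ there is a map $A_k$ with $\norm{A_k-\nabla f}_\infty\le2^{-k}$. One
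evaluation of $A_k$ costs $(c2^k)^\gamma$.
\end{assumption}

This is the oracle model of \citet{pj}. An instance is a loss together with a hierarchy. An
algorithm chooses points and levels adaptively, possibly at random, and pays only for its
queries. No regularity is assumed of the errors $A_k-\nabla f$ beyond measurability. We write
$A^\delta$ for the coarsest level with $2^{-k}\le\delta$, which costs at most
$(2c/\delta)^\gamma$. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llcc}
\hline
 & Price exponent & $p=1$ & $p\ge2$\\
\hline
Convex & $\gamma\le\frac{p-1}{2p}$ & (empty range) & $\frac12$\\
 & $\frac{p-1}{2p}<\gamma<2$ & $\frac{2+3\gamma}4$ & $\frac{2+3p\gamma}{3p+1}$\\
 & $\gamma\ge2$ & $\gamma$ & $\gamma$\\
\hline
Non-convex & $\gamma>1-\frac1p$ & $\gamma+2$ & $\gamma+1+\frac1p$\\
Non-convex, under \eqref{eq:loj} & $\gamma>1$ & (not treated) & $\gamma$\\
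\hline
\end{tabular}
\caption{Optimal exponent of $1/\varepsilon$ in the cost, in unrestricted dimension. The
target is loss $\varepsilon$ in the convex rows and gradient norm $\varepsilon$ in the others.
The row $\gamma\ge2$ and the upper bound $\frac{2+3\gamma}4$ are due to \citet{pj}. The upper
bound $\gamma+2$ is gradient descent at fixed accuracy. The other bounds are proved here.}
\label{tab}
\end{table}

\subsection{Upgrading to a difference oracle through interpolation}

For $p\ge2$ and $\lambda>0$ put
\begin{equation}\label{eq:pi}
h_\lambda=\Big(\frac\lambda L\Big)^{\frac1{p-1}},\qquad
\pi(\lambda)=\Big(\frac c{\lambda h_\lambda}\Big)^{\gamma},\qquad
\Gamma=\frac{\gamma p}{p-1},
\end{equation}
so that $\pi(\lambda)$ is proportional to $\lambda^{-\Gamma}$.

\begin{proposition}[Differences]\label{prop:diff}
Let $f\in\F_p(\beta,L)$ and $\lambda>0$. For all $x,y$ one can compute deterministically, at
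cost $\lesssim\pi(\lambda)$, a vector $D_\lambda(x,y)$ with
\[
\norm{D_\lambda(x,y)-(\nabla f(y)-\nabla f(x))}\le\lambda\norm{y-x}.
\]
Every query is made at $y$ or within distance $h_\beta$ of $x$.
\end{proposition}

\noindent\textit{Sketch of proof.} Query a coarse level at $p$ points spread over a length of
order $h_\lambda$ on the line through $x$ and $y$, and interpolate. When $y$ is close to $x$,
the error in the increment of the interpolant carries a factor $\norm{y-x}/h_\lambda$. The
proof is in Appendix~\ref{app:diff}.

\medskip
The error vanishes as $y\to x$ while the price stays fixed. The exponent $\Gamma$ of that
price produces the two new thresholds of Table~\ref{tab}: $\Gamma=\frac12$ in the convex case
and $\Gamma=1$ for our non-convex method.

\section{Convex losses below the Monte Carlo threshold}

\subsection{A proximal step costs one difference}

Given a point $x$, a vector $g$ standing in for $\nabla f(x)$, and $\lambda>0$, define
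\begin{equation}\label{eq:F}
F(y)=f(y)+\ip{g-\nabla f(x)}{y}+\tfrac\lambda2\norm{y-x}^2 .
\end{equation}
Its gradient $g+\nabla f(y)-\nabla f(x)+\lambda(y-x)$ involves $f$ only through a difference.

\begin{proposition}[Proximal steps]\label{prop:prox}
Let $f\in\F_p(\beta,L)$ be convex and let $s>\frac12$. There are
$\theta=\theta(s)\in(0,\frac1{64}]$ and a deterministic routine $y=\Prox(x,g,\lambda)$ with
\begin{equation}\label{eq:prox}
\norm{\nabla F(y)}\le\theta\lambda\norm{x-y^\star},\qquad y^\star=\arg\min F .
\end{equation}
It makes no query if $\lambda\ge2\beta/\theta$. Its cost is $\lesssim_s\pi(\lambda)$ if
$s<\Gamma$, and $\lesssim_s\pi(\beta)(\beta/\lambda)^s$ if $s>\Gamma$.
\end{proposition}

\noindent\textit{Sketch of proof.} Acceleration reduces a proximal problem with parameter
$\lambda$ to $O(\sqrt r\log r)$ proximal problems with parameter $r\lambda$. These tolerate
differences $r$ times less accurate, which are $r^\Gamma$ times cheaper. If $\Gamma>\frac12$
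and $r$ is a large constant, the top of the recursion dominates the cost, however large
$\beta$ is. The proof is in Appendix~\ref{app:prox}.

\subsection{Gradients alone attain the tensor iteration count}

For $\gamma<2$, a randomized telescope gives an unbiased estimator $\tilde g_\sigma$ of
$\nabla f$ with variance at most $\sigma^2$ and expected cost $\lesssim(c/\sigma)^\gamma$
\citep{rg,pj}. We combine it with $\Prox$. Let $a_t=\frac t{2\lambda}$ and
$S_t=\frac{t(t+1)}{4\lambda}$, start from $y_0=z_0=x_0$, and for $t=1,\dots,T$ set
\begin{equation}\label{eq:outer}
x_t=\frac{S_{t-1}y_{t-1}+a_tz_{t-1}}{S_t},\qquad
y_t=\Prox\big(x_t,A^\sigma(x_t),\lambda\big),\qquad
z_t=z_{t-1}-a_t\,\tilde g_\sigma(y_t).
\end{equation}

Consider all instances in which $f\in\F_p(\beta,L)$ is convex and has a minimizer $x^*$ with
$\norm{x_0-x^*}\le R$. Let $\C(\varepsilon)$ be the infimum of the worst-case expected cost
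over algorithms that achieve $\E[f(\hat x)-f^*]\le\varepsilon$ on all of them. Write
\[
N_1=\Big(\frac{\beta R^2}\varepsilon\Big)^{\frac12},\qquad
N_p=\Big(\frac{LR^{p+1}}\varepsilon\Big)^{\frac2{3p+1}}
\]
for the optimal iteration counts of exact first-order and exact $p$-th order methods.

\begin{theorem}[Cost of convex optimization]\label{thm:convex}
Let $p\ge2$, $0<\gamma<2$ and $\varepsilon\le\min\{\beta R^2/256,\,LR^{p+1}\}$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If $\gamma>\frac{p-1}{2p}$, or if $N_1\le N_p$, then
\[
\C(\varepsilon)\ \asymp\ \Big(\frac{cR}\varepsilon\Big)^{\gamma}\,
\min\{N_1,N_p\}^{1-\frac\gamma2}.
\]
\item If $\gamma\le\frac{p-1}{2p}$ and $N_p<N_1$, then for every $\alpha>0$,
\[
\pi(\beta)\,N_1\ \lesssim\ \C(\varepsilon)\ \lesssim_\alpha\ \pi(\beta)\,N_1^{1+\alpha}.
\]
\end{enumerate}
The upper bounds are attained by \eqref{eq:outer}.
\end{theorem}

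\noindent\textit{Sketch of proof.} The iteration reaches loss $\varepsilon$ in any prescribed
number $T$ of steps if $\lambda\asymp\varepsilon T^2/R^2$ and
$\sigma\asymp\varepsilon\sqrt T/R$. When $\Gamma>\frac12$, a step costs a bounded number of
gradients at accuracies $\sigma$ and $\lambda h_\lambda$. These two accuracies agree at
$T\asymp N_p$. The tensor count thus arises from balancing two prices, with a constant
$\lambda$ and no line search. Appendix~\ref{app:convex} gives the proof, with the lower bounds
taken from Theorem~\ref{thm:lower}.

\begin{corollary}[The exponent]\label{cor:exp}
For every $p\ge1$ and $\gamma>0$, with $\beta,L,R,c>0$ fixed,
\[
\lim_{\varepsilon\to0}\frac{\log\C(\varepsilon)}{\log(1/\varepsilon)}
=\max\Big\{\frac12,\ \frac{2+3p\gamma}{3p+1},\ \gamma\Big\}.
\]
\end{corollary}

\paragraph{What the three phases say.} For $\gamma\le\frac{p-1}{2p}$ the exponent is that of
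exact gradients at unit price. For $\gamma\ge2$ it is that of a single accurate gradient. In
between, optimization costs $\varepsilon^{-(2-\gamma)/(3p+1)}$ accurate gradients, and this
exponent tends to zero as $p$ grows. So if all derivatives of order at least two are bounded,
the cost is $O(\varepsilon^{-\gamma-\alpha})$ for every $\alpha>0$ as soon as
$\gamma\ge\frac12$. Under strong convexity the overhead is bounded for small $\varepsilon$,
already at finite $p$.

\begin{corollary}[Strongly convex]\label{cor:sc}
Let $f\in\F_p(\beta,L)$ be $\mu$-strongly convex with $\norm{x_0-x^*}\le R$, and let
$\frac{p-1}{2p}<\gamma<2$. Restarting \eqref{eq:outer} reaches expected loss $\varepsilon$ at
\[
\E[\Cost]\ \lesssim\ \Big(\frac c{\sqrt{\mu\varepsilon}}\Big)^{\gamma}
\Big(1+L\,\varepsilon^{\frac{p-1}2}\mu^{-\frac{p+1}2}\Big)^{\frac{2-\gamma}{3p+1}} .
\]
\end{corollary}

The bound contains neither $\beta$ nor $R$. Without higher smoothness, \citet{pj} pay a factor
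$(\beta/\mu)^{(2-\gamma)/4}$ and a logarithm in this range.

\section{Non-convex losses}

\subsection{A short path costs one gradient}

\begin{proposition}[Tracking]\label{prop:track}
Let $f\in\F_p(\beta,L)$, $\gamma>1-\frac1p$ and $\delta>0$. Suppose that a polygonal path of
length less than $(\delta/L)^{1/p}$ is revealed one vertex at a time. A deterministic
procedure returns, on request, the gradient at the current vertex to within $\delta$, at total
cost $\lesssim(c/\delta)^\gamma$. The number of vertices is arbitrary, and each may depend on
the earlier answers.
\end{proposition}

\noindent\textit{Sketch of proof.} Buy one accurate gradient at the start. Reach any other
point by adding differences along the binary expansion of its arclength. At scale $j$ there
are at most $2^j$ differences, and $\lambda$ may grow almost like $2^j$. Their prices are
summable when $\Gamma>1$. The proof is in Appendix~\ref{app:track}.

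\subsection{Stationary points of analytic losses are free}

Let $f(x_0)-\inf f\le\Delta$. Put $g_i=2^i\varepsilon$ and fix $I\ge0$ with
$g_I\ge\sqrt{2\beta\Delta}$. For $0\le i\le I$, \emph{tracker $i$} is the procedure of
Proposition~\ref{prop:track} with $\delta=g_i/8$, applied to the path of the iterates. It
starts at the current iterate when first called. It starts afresh whenever it is called and
the path has grown by at least $(g_i/8L)^{1/p}$ since its last start.

At $x_t$, call the trackers in the order $i=I,I-1,\dots,0$, until one returns a vector $v_t$
with $\norm{v_t}\ge g_i/2$. Then take the step
\begin{equation}\label{eq:gd}
x_{t+1}=x_t-\eta v_t,\qquad\text{with a fixed }\eta\in(0,\tfrac1{2\beta}].
\end{equation}
If no tracker does, output $x_t$.

\begin{theorem}[Cost of non-convex optimization]\label{thm:nc}
Let $p\ge2$, $f\in\F_p(\beta,L)$ with $f(x_0)-\inf f\le\Delta$, $\gamma>1-\frac1p$ and
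$\varepsilon>0$. The deterministic iteration \eqref{eq:gd} outputs $\hat x$ with
$\norm{\nabla f(\hat x)}\le\varepsilon$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item \textbf{Worst case.}
$\Cost\lesssim\big(1+\Delta L^{1/p}\varepsilon^{-1-1/p}\big)(c/\varepsilon)^\gamma$.
\item \textbf{\L ojasiewicz losses.} Suppose that $\gamma>1$, and that there are numbers
$f_1,\dots,f_m$ and $K$ such that
\begin{equation}\label{eq:loj}
\min_{l\le m}|f(x)-f_l|\le K\norm{\nabla f(x)}^{1+\frac1p}
\qquad\text{whenever }f(x)\le f(x_0).
\end{equation}
Then
\[
\Cost\ \lesssim\ m\big(1+KL^{1/p}\big)\Big(\frac c\varepsilon\Big)^{\gamma}.
\]
\end{enumerate}
Neither bound depends on $d$, $\beta$ or $\eta$. The method does not use $m$, $K$ or the $f_l$.
\end{theorem}

\noindent\textit{Sketch of proof.} Only the starts of the trackers need to be counted. Tracker
$i$ is called only where $\norm{\nabla f}\le2g_i$, and the loss drops by a definite amount
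between two of its starts. Under \eqref{eq:loj} the losses at those starts lie in $m$ short
intervals, so there are few of them. The proof is in Appendix~\ref{app:nc}.

\begin{corollary}[Analytic losses]\label{cor:analytic}
Let $f:\R^d\to\R$ be real-analytic with $\Omega=\{f\le f(x_0)\}$ compact. Let
Assumption~\ref{ass:h} hold within distance $1$ of $\Omega$, with $\gamma>1$. For suitable
$p,\beta,L,\Delta$, the iteration \eqref{eq:gd} finds an $\varepsilon$-stationary point at
cost at most $C(c/\varepsilon)^\gamma$ for every $\varepsilon>0$. The constant $C$ depends on
$f$, $x_0$ and $\gamma$, and not on $\varepsilon$ or on the hierarchy.
\end{corollary}

Degenerate saddles and flat minima are allowed. They can make gradient descent take a number of
steps polynomial in $1/\varepsilon$, but those steps cover little distance, and the trackers
pay only for distance. The hypothesis on $f$ holds, for instance, for the squared loss of a
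$\tanh$ or GELU network on a finite dataset with weight decay. The hierarchy remains an
assumption there, and $C$ may be large.

\section{The cost exponents are optimal}

Set $\omega=\frac{3p+1}{2(p-1)}$ and
\[
\delta(N)=\frac\varepsilon R\sqrt N\,\max\big\{1,(N/N_p)^\omega\big\},\qquad
M=\frac\Delta\varepsilon\min\Big\{\frac\beta\varepsilon,
\Big(\frac L\varepsilon\Big)^{1/p}\Big\}.
\]

\begin{theorem}[Optimality]\label{thm:lower}
Let $p\ge2$ and $\gamma>0$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item For every integer $1\le N\le N_1/16$, we have
$\C(\varepsilon)\gtrsim N\,(c/\delta(N))^\gamma$.
\item Let $M$ exceed a constant depending only on $p$. Suppose that a randomized algorithm
finds an $\varepsilon$-stationary point with probability at least $\frac23$ on every instance
with $f\in\F_p(\beta,L)$ and $f(x_0)-\inf f\le\Delta$. Then
$\E[\Cost]\gtrsim M(c/\varepsilon)^\gamma$ on one of them.
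\end{enumerate}
\end{theorem}

\noindent\textit{Sketch of proof.} Take a chain of $N$ hidden directions that must be
discovered in order. Cap the slope of each link at $\delta$, so that no choice of query point
amplifies the signal of the next direction. Levels coarser than $2\delta$ can then omit that
direction, and each link costs one finer query. The proof is in Appendix~\ref{app:lower}.

\medskip
Part (b) matches Theorem~\ref{thm:nc}(a) for small $\varepsilon$. Taking $L$ large shows that
higher smoothness is necessary for both improvements. With a Lipschitz gradient alone, the
accelerated bound of \citet{pj} is optimal for $\gamma<2$. In the non-convex case the cost
$\beta\Delta\varepsilon^{-2}(c/\varepsilon)^\gamma$ of gradient descent at fixed accuracy is
then optimal for every $\gamma$.

\begin{remark}[One gradient is needed under \eqref{eq:loj}]
The two-instance argument of \citet{pj} applies. On $\R$, the losses
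$\frac\beta2x^2\pm2\varepsilon x$ with $x_0=0$ satisfy \eqref{eq:loj} with $m=1$ and any given
$K>0$, once $\varepsilon$ is small. They have no common $\varepsilon$-stationary point, and
every level with $2^{-k}\ge2\varepsilon$ may answer $\beta x$ for both. An algorithm that
succeeds on each with probability $\frac23$ must therefore query a finer level with
probability at least $\frac13$.
\end{remark}

\section{Conclusion}

For convex losses we have determined the optimal cost exponent for every price $\gamma$ and
every order of smoothness $p$. For non-convex losses we have determined the optimal cost of
stationarity for $\gamma>1-\frac1p$. For $\gamma>1$ it is a bounded number of accurate
gradients under the \L ojasiewicz inequality \eqref{eq:loj}.

Three questions are left open. The first is whether the factor $N_1^\alpha$ in
Theorem~\ref{thm:convex}(b) can be removed. The second is the non-convex cost for
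$\gamma\le1-\frac1p$. The third is the cost in a fixed dimension, since our lower bounds
need a large one. All statements concern the oracle model, in which arithmetic between queries
is not charged.

\appendix

\section{Related work}\label{app:related}

\paragraph{Priced accuracy.} The model and both questions come from \citet{pj}. Randomized
multilevel gradients are studied by \citet{hu}, and schedules of accuracies by \citet{wwz},
\citet{vg} and \citet{gl}. These works choose how accurately to evaluate the gradient at each
iterate. Our methods also choose where to evaluate it, and obtain most gradients from earlier
ones through cheap differences.

\paragraph{Higher smoothness with first-order information.} Querying a noisy gradient at
extrapolated points to exploit higher smoothness is the idea of \citet{cm} for $p=2$ and of
\citet{he} for general $p$. Proposition~\ref{prop:diff} is a version of it for bounded
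adversarial errors. With unbiased noise of bounded variance, \citet{he} finds stationary points
with $\widetilde O(\varepsilon^{-3-1/p})$ samples, which is the exponent of
Theorem~\ref{thm:nc}(a) at $\gamma=2$. Our non-convex results add a deterministic method for
all $\gamma>1-\frac1p$, a matching lower bound in the priced model, and part (b). With exact
gradients, deterministic first-order methods cannot improve on $\varepsilon^{-5/3}$ queries
however large $p$ is \citep{zhou}. The nested reference points of
Proposition~\ref{prop:track} resemble those of \citet{zxg}. The use of the \L ojasiewicz
inequality to control descent paths is classical \citep{loj,ama}.

\paragraph{Proximal methods and recursion.} Iteration \eqref{eq:outer} is a stochastic form of
the accelerated extragradient scheme of \citet{ms}, with a noise term as in \citet{lan}.
Accelerating inexact proximal steps is the principle of \citet{lmh}. For linear systems,
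recursions with about $\sqrt r\log r$ calls per level are known as recursive preconditioning
\citep{st,ds}, and \citet{cundy} precondition with less accurate matrix-vector products.
Proposition~\ref{prop:prox} carries such a recursion out for a nonlinear loss, using only
differences of gradients.

\paragraph{Lower bounds.} We use the quadratic chain of \citet{nesterov} with its links capped,
and the non-convex chain of \citet{cdhs}. The random rotation follows \citet{ws} and
\citet{cdhs}. Concealing the next coordinate of a chain in the oracle's error is due to
\citet{acd}, for unbiased noise.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:diff}}\label{app:diff}

If $x=y$ or $\lambda\ge\beta$, return $0$. Otherwise let $\ell=\norm{y-x}$ and
$u=(y-x)/\ell$. Let $\varphi_0,\dots,\varphi_{p-1}$ be the Lagrange polynomials of the nodes
$t_i=i/(p-1)$, and let $K_p=\sum_i\max_{[0,1]}|\varphi_i'|\ge1$. Define $h$ and $\delta$ by
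\[
Lh^{p-1}=\frac\lambda{3K_p},\qquad\delta=Lh^p .
\]
Then $h\le h_\lambda\le h_\beta$ and $\delta\asymp\lambda h_\lambda$, so $p$ calls to
$A^\delta$ cost $\lesssim\pi(\lambda)$.

If $\ell\ge h$, return $A^\delta(y)-A^\delta(x)$. The error is at most
$2\delta\le\lambda h\le\lambda\ell$. If $\ell<h$, return
\[
D_\lambda(x,y)=\sum_{i=0}^{p-1}\big(\varphi_i(\ell/h)-\varphi_i(0)\big)\,A^\delta(x+t_ihu).
\]
Let $P$ be the Taylor polynomial of degree $p-1$ of $t\mapsto\nabla f(x+tu)$ at $0$. Then
$P(0)=\nabla f(x)$ and $\norm{\nabla f(x+tu)-P(t)}\le Lt^p$ for $t\ge0$. Each answer
$A^\delta(x+t_ihu)$ is within $2Lh^p$ of $P(t_ih)$, and with $P(t_ih)$ in its place the sum
equals $P(\ell)-P(0)$. The absolute values of the coefficients add up to at most $K_p\ell/h$.
The error is therefore at most
$2K_pLh^{p-1}\ell+L\ell^p\le3K_pLh^{p-1}\ell=\lambda\ell$. \qed

\subsection{Proof of Proposition~\ref{prop:prox}}\label{app:prox}

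We first record how one step of Nesterov's method responds to an error.

\begin{lemma}[One step]\label{lem:step}
Let $H$ be $\Lambda$-smooth and $\mu$-strongly convex with minimizer $y^\star$ and minimum
$H^\star$. Let $\tau=\sqrt{\mu/\Lambda}$ and
$\rho(u,z)^2=\frac2\mu(H(u)-H^\star)+\norm{z-y^\star}^2$. Given $u,z$ and a vector $G$, put
\[
v=\frac{u+\tau z}{1+\tau},\qquad u^+=v-\frac G\Lambda,\qquad
z^+=(1-\tau)z+\tau v-\frac\tau\mu G .
\]
Then $\norm{v-y^\star}\le\rho(u,z)$ and
\[
\rho(u^+,z^+)\le\Big(1-\frac\tau2\Big)\rho(u,z)+\frac{\sqrt2}{\tau\Lambda}\norm{G-\nabla H(v)} .
\]
\end{lemma}

\begin{proof}
Both $u$ and $z$ lie within $\rho(u,z)$ of $y^\star$, hence so does $v$. Suppose first that
$G=\nabla H(v)$. Smoothness gives $H(u^+)\le H(v)-\norm G^2/(2\Lambda)$. Expanding
$\norm{z^+-y^\star}^2$, and using convexity of the squared norm and $\tau(z-v)=v-u$, we get
\begin{align*}
\tfrac\mu2\rho(u^+,z^+)^2\le{}&(1-\tau)\big[H(v)+\ip G{u-v}-H^\star
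+\tfrac\mu2\norm{z-y^\star}^2\big]\\
&+\tau\big[H(v)+\ip G{y^\star-v}+\tfrac\mu2\norm{v-y^\star}^2-H^\star\big].
\end{align*}
The first bracket is at most $\frac\mu2\rho(u,z)^2$ and the second is nonpositive. This proves
the claim for the exact gradient.

Since $\norm{\nabla H}^2\le2\Lambda(H-H^\star)$, the function $\sqrt{2(H-H^\star)/\mu}$ is
$\tau^{-1}$-Lipschitz. An error $e$ in $G$ thus changes its value at $u^+$ by at most
$\norm e/(\tau\Lambda)$. It moves $z^+$ by $\tau\norm e/\mu=\norm e/(\tau\Lambda)$. The
triangle inequality in $\R^2$ concludes.
\end{proof}

\paragraph{Constants.} For $r\ge4$ set
\[
\theta=\frac1{16r},\qquad\zeta=\frac\theta{18r},\qquad
n=\Big\lceil4\sqrt r\,\log\frac{\sqrt{r+1}}\zeta\Big\rceil .
\]
Since $n=O(\sqrt r\log r)$ and $s>\frac12$, we can fix $r=r(s)$ so that $n+1\le r^s$. We define
$\Prox$ and prove \eqref{eq:prox} for all $x,g$, by induction on the number of $j\ge0$ with
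$r^j\lambda<2\beta/\theta$. Write $R_0=\norm{x-y^\star}$.

\paragraph{Base case.} If $\lambda\ge2\beta/\theta$, return $y=x-g/\lambda$. Then
$\nabla F(y)=\nabla f(y)-\nabla f(x)$. Since $g=\nabla F(x)$, we have
$\norm g\le(\beta+\lambda)R_0\le2\lambda R_0$. Hence
$\norm{\nabla F(y)}\le2\beta R_0\le\theta\lambda R_0$.

\paragraph{One recursive call.} Otherwise let $\Lambda=(r-1)\lambda$ and consider the Moreau
envelope
\[
H(v)=\min_y\Big\{F(y)+\frac\Lambda2\norm{y-v}^2\Big\},
\]
with the minimum attained at $P(v)$. It is $\Lambda$-smooth and strongly convex with constant
$\mu=\lambda\Lambda/(\lambda+\Lambda)=\Lambda/r$. Its minimizer is $y^\star$, and
$\nabla H(v)=\Lambda(v-P(v))$. For a point $v$ define
\[
g_v=g+D_{\zeta\lambda}(x,v)+\lambda(v-x),\qquad w(v)=\Prox(v,g_v,r\lambda).
\]
Let $a=\norm{v-y^\star}$. Then $g_v=\nabla F(v)+\xi$ with
$\norm\xi\le\zeta\lambda(a+R_0)$. The objective \eqref{eq:F} of the recursive call has gradient
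\[
g_v+\nabla f(y)-\nabla f(v)+r\lambda(y-v)=\nabla F(y)+\Lambda(y-v)+\xi .
\]
It is $r\lambda$-strongly convex, so its minimizer is within $\norm\xi/(r\lambda)$ of $P(v)$.
Also $\norm{v-P(v)}=\norm{\nabla H(v)}/\Lambda\le a$. By the induction hypothesis, $w=w(v)$
satisfies
\[
\norm{\nabla F(w)+\Lambda(w-v)}\le\norm\xi+\theta r\lambda\Big(a+\frac{\norm\xi}{r\lambda}\Big)
\le\lambda\Big(\frac a8+2\zeta R_0\Big)=:E .
\]
Strong convexity gives $\norm{w-P(v)}\le E/(r\lambda)$. Consequently
\begin{equation}\label{eq:two}
\norm{\Lambda(v-w)-\nabla H(v)}\le E,\qquad
\norm{\nabla F(w)}\le2E+\Lambda a\le\lambda(ra+4\zeta R_0).
\end{equation}

\paragraph{The loop.} Start from $u=z=x$ and perform $n$ steps of Lemma~\ref{lem:step} with
$G=\Lambda(v-w(v))$. Form $v$ once more from the final pair, and return $w(v)$.

Here $\tau=r^{-1/2}$, and $\sqrt2/(\tau\Lambda)\le2\tau/\lambda$ because $r\ge4$. Let $\rho_k$
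be the value of $\rho$ after $k$ steps. Using $a\le\rho_k$ and the first bound in
\eqref{eq:two},
\[
\rho_{k+1}\le\Big(1-\frac\tau4\Big)\rho_k+4\tau\zeta R_0,\qquad\rho_0\le\sqrt{r+1}\,R_0 .
\]
Hence $\rho_n\le e^{-n\tau/4}\rho_0+16\zeta R_0\le17\zeta R_0$. By the second bound in
\eqref{eq:two}, the output satisfies
$\norm{\nabla F(w)}\le(17r+4)\zeta\lambda R_0\le\theta\lambda R_0$. This closes the induction.

\paragraph{Cost.} A call with parameter $\lambda$ makes $n+1\le r^s$ calls to
$D_{\zeta\lambda}$ and as many recursive calls with parameter $r\lambda$. Since
$\pi(r^j\lambda)=r^{-j\Gamma}\pi(\lambda)$, the total is
\[
\lesssim_s\ \pi(\lambda)\sum_{j\ge0:\ r^j\lambda<2\beta/\theta}r^{j(s-\Gamma)} .
\]
The sum is bounded if $s<\Gamma$. If $s>\Gamma$ it is
$\lesssim_s(\beta/\lambda)^{s-\Gamma}$, and
$\pi(\lambda)=\pi(\beta)(\beta/\lambda)^\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:convex} and its corollaries}\label{app:convex}

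\paragraph{The unbiased estimator.} Let $\delta_j=2^{-j}\delta_0$. Draw $J\ge1$ with
probabilities $P_j\propto2^{-(1+\gamma/2)j}$, and return
$A^{\delta_0}+(A^{\delta_J}-A^{\delta_{J-1}})/P_J$. The mean telescopes to $\nabla f$. Since
$\gamma<2$, the variance is at most $\sum_j9\delta_j^2/P_j\lesssim\delta_0^2$, and the expected
cost is $\lesssim\sum_jP_j(c/\delta_j)^\gamma\lesssim(c/\delta_0)^\gamma$. A suitable
$\delta_0\asymp\sigma$ gives $\tilde g_\sigma$. Each call uses a fresh draw.

\begin{lemma}[The outer iteration]\label{lem:outer}
For all $T\ge1$ and $\lambda,\sigma>0$, iteration \eqref{eq:outer} satisfies
\[
\E[f(y_T)-f^*]\le\frac{2\lambda\norm{x_0-x^*}^2}{T^2}+\frac{3T\sigma^2}{2\lambda}.
\]
\end{lemma}

\begin{proof}
Fix $t$ and write $G=\nabla f(y_t)$ and $b=\lambda(x_t-y_t)$. Let $F$ and $y^\star$ belong to
the $t$-th call of $\Prox$. By \eqref{eq:prox} and strong convexity,
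$\norm{y_t-y^\star}\le\theta\norm{x_t-y^\star}$. Hence
$\norm{\nabla F(y_t)}\le\frac\theta{1-\theta}\norm b\le\frac12\norm b$. Since
$\nabla F(y_t)=G-b+A^\sigma(x_t)-\nabla f(x_t)$, we get
$\norm{G-b}^2\le\frac12\norm b^2+2\sigma^2$. Expanding the square,
\begin{equation}\label{eq:prog}
\ip G{x_t-y_t}\ge\frac{\norm G^2}{2\lambda}-\frac{\sigma^2}\lambda .
\end{equation}
We have $S_t=S_{t-1}+a_t$. Convexity at $y_t$ and the definition of $x_t$ give
\[
S_t(f(y_t)-f^*)-S_{t-1}(f(y_{t-1})-f^*)\le S_t\ip G{y_t-x_t}+a_t\ip G{z_{t-1}-x^*}.
\]
Conditionally on everything before the $t$-th draw,
\[
\tfrac12\E\norm{z_t-x^*}^2-\tfrac12\norm{z_{t-1}-x^*}^2
\le-a_t\ip G{z_{t-1}-x^*}+\tfrac12a_t^2(\norm G^2+\sigma^2).
\]
Add these, and use \eqref{eq:prog} and $a_t^2\le S_t/\lambda$. The expectation of
$S_t(f(y_t)-f^*)+\frac12\norm{z_t-x^*}^2$ grows by at most $3S_t\sigma^2/(2\lambda)$ at step
$t$. Sum over $t$, bound $S_t$ by $S_T$, and divide by $S_T\ge T^2/(4\lambda)$.
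\end{proof}

\paragraph{Parameters.} For a given $T$ take
\[
\lambda=\frac{\varepsilon T^2}{4R^2},\qquad\sigma^2=\frac{\varepsilon^2T}{12R^2}.
\]
Each term of Lemma~\ref{lem:outer} is then at most $\varepsilon/2$. If $W$ bounds the cost of
one call to $\Prox$, then $\E[\Cost]\lesssim T\big((c/\sigma)^\gamma+W\big)$. Substituting in
\eqref{eq:pi}, and using $\frac{2p}{p-1}=\omega+\frac12$, gives for every $N>0$
\begin{equation}\label{eq:id}
\lambda'h_{\lambda'}=\frac\varepsilon R\sqrt N\,\Big(\frac N{N_p}\Big)^{\omega}
\qquad\text{when }\lambda'=\frac{\varepsilon N^2}{R^2}.
\end{equation}
Hence $\pi(\lambda)\asymp(c/\sigma)^\gamma(N_p/T)^{\omega\gamma}$.

\paragraph{Upper bounds.} We use three choices of $T$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Take $s=1$ and $T=\lceil\sqrt{8/\theta}\,N_1\rceil$. Then $\lambda\ge2\beta/\theta$, so
$W=0$ and $\E[\Cost]\lesssim(cR/\varepsilon)^\gamma N_1^{1-\gamma/2}$. This uses only the
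Lipschitz gradient.
\item If $\gamma>\frac{p-1}{2p}$, that is $\Gamma>\frac12$, take $s\in(\frac12,\Gamma)$ and
$T=\lceil N_p\rceil$. Then $W\lesssim\pi(\lambda)\lesssim(c/\sigma)^\gamma$. For every
$\varepsilon>0$ this gives
\begin{equation}\label{eq:ub}
\E[\Cost]\lesssim\Big(\frac{cR}\varepsilon\Big)^\gamma(1+N_p)^{1-\frac\gamma2}.
\end{equation}
\item If $\Gamma\le\frac12$ and $1\le N_p<N_1$, take $s=\frac{1+\alpha}2$ and
$T=\lceil N_p\rceil$. Then $\beta/\lambda=4N_1^2/T^2\ge1$, and
$(c/\sigma)^\gamma\asymp\pi(\lambda)\le\pi(\beta)(\beta/\lambda)^s$. Therefore
$\E[\Cost]\lesssim_\alpha T\pi(\beta)(N_1/T)^{1+\alpha}\le\pi(\beta)N_1^{1+\alpha}$.
\end{enumerate}
The hypothesis on $\varepsilon$ says that $N_1\ge16$ and $N_p\ge1$. So (i) and (ii) give the
upper bound in (a), and (iii) gives the one in (b).

\paragraph{Lower bounds.} For (a), apply Theorem~\ref{thm:lower}(a) with
$N=\lfloor\min\{N_1/16,N_p\}\rfloor$, for which $\delta(N)=\varepsilon\sqrt N/R$. For (b), take
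$N=\lfloor N_1/16\rfloor$. Then $\delta(N)\le\delta(N_1)=\beta h_\beta$ by \eqref{eq:id}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Let $\gamma<2$. For $p\ge2$ and small $\varepsilon$ we have $N_p<N_1$.
Theorem~\ref{thm:convex} gives the exponent
$\gamma+\frac{2-\gamma}{3p+1}=\frac{2+3p\gamma}{3p+1}$ when $\gamma>\frac{p-1}{2p}$, which is
exactly when this number exceeds $\frac12$. Otherwise it gives $\frac12$. For $p=1$ the upper
bound is (i). The lower bound is Theorem~\ref{thm:convex}(a) for the subclass
$\F_2(\beta,L')$, with $L'$ so large that $N_1\le N_2$.

For $\gamma\ge2$, \citet[Theorem~4(a)]{pj} reach expected loss $\varepsilon$ on convex
$\beta$-smooth losses at expected cost $O((cR/\varepsilon)^\gamma)$, with a further factor
$\log^2(\beta R^2/\varepsilon)$ when $\gamma=2$. The lower bound is
Theorem~\ref{thm:lower}(a) with $N=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
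Let $R_k=2^k\sqrt{8\varepsilon/\mu}$ and choose $k_0\ge0$ with $R_{k_0}\ge R$. For
$k=k_0,\dots,0$, run (ii) from the previous output, with radius $R_k$ and target $\mu R_k^2/8$.
Lemma~\ref{lem:outer} is affine in the squared initial distance. So if the stage starts with
$\E\norm{x-x^*}^2\le R_k^2$, it meets its target in expectation. By strong convexity it then
ends with $\E\norm{x-x^*}^2\le R_k^2/4=R_{k-1}^2$. The last target is $\varepsilon$.

By \eqref{eq:ub}, stage $k$ has expected cost
\[
\lesssim\Big(\frac c{\mu R_k}\Big)^\gamma
\Big(1+\frac{LR_k^{p-1}}\mu\Big)^{\frac{2-\gamma}{3p+1}} .
\]
The inequality $\gamma>\frac{p-1}{2p}$ is equivalent to
$\frac{(p-1)(2-\gamma)}{3p+1}<\gamma$. These bounds therefore decrease geometrically in $k$,
and their sum is comparable to the term $k=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:track}}\label{app:track}

Let $h=(\delta/L)^{1/p}$, so that $\pi(\delta/h)=(c/\delta)^\gamma$. The hypothesis on $\gamma$
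says $\Gamma>1$. Fix $\nu\in(1/\Gamma,1)$ and set
\[
\lambda_j=\frac{2^{1-\nu}-1}4\cdot2^{\nu j}\,\frac\delta h,\qquad\text{so that}\qquad
\sum_{j\ge1}\lambda_j2^{-j}h=\frac\delta4 .
\]
Choose $J\ge1$ with $\beta2^{-J}h\le\delta/4$. Parametrize the path by arclength as $X(t)$,
with $0\le t<h$, and put $t_j=2^{-j}h\lfloor2^jt/h\rfloor$. Then $t_0=0$, and both
$t_j-t_{j-1}$ and $t-t_j$ lie in $[0,2^{-j}h]$. At $X(t)$ return
\[
A^{\delta/2}(X(0))+\sum_{j=1}^JD_{\lambda_j}\big(X(t_{j-1}),X(t_j)\big),
\]
computing each term when it is first needed and reusing it afterwards. The points $X(t_j)$ lie
on the part of the path already revealed.

The exact differences telescope to $\nabla f(X(t_J))-\nabla f(X(0))$. The error is thus at
most $\frac\delta2+\frac\delta4+\beta2^{-J}h\le\delta$. The $j$-th term is determined by $t_j$,
which takes at most $2^j$ values. Since $\nu\Gamma>1$, the total cost is
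\[
\lesssim\Big(\frac c\delta\Big)^\gamma+\sum_{j\ge1}2^j\pi(\lambda_j)
\lesssim\Big(\frac c\delta\Big)^\gamma\sum_{j\ge0}2^{j(1-\nu\Gamma)}
\lesssim\Big(\frac c\delta\Big)^\gamma .\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:nc} and Corollary~\ref{cor:analytic}}\label{app:nc}

\paragraph{Descent.} If tracker $i$ supplies the step, then
$\norm{v_t-\nabla f(x_t)}\le g_i/8\le\norm{v_t}/4$. For $0\le\eta'\le\frac1{2\beta}$,
\[
f(x_t-\eta'v_t)\le f(x_t)-\tfrac34\eta'\norm{v_t}^2+\tfrac\beta2\eta'^2\norm{v_t}^2
\le f(x_t)-\tfrac12\eta'\norm{v_t}^2 .
\]
So the whole polygonal path stays in $\{f\le f(x_0)\}$, where
$\norm{\nabla f}\le\sqrt{2\beta\Delta}\le g_I$. Since $\norm{v_t}\ge\varepsilon/2$,
\begin{equation}\label{eq:drop}
f(x_t)-f(x_{t+1})\ge\frac\varepsilon4\norm{x_{t+1}-x_t}\ge\frac{\eta\varepsilon^2}8 .
\end{equation}
The iteration therefore stops. At the output, tracker $0$ has returned a vector of norm less
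than $\varepsilon/2$, so $\norm{\nabla f(\hat x)}\le\frac58\varepsilon$.

\paragraph{Counting the starts.} Tracker $i$ is called only at points where
$\norm{\nabla f}\le2g_i$. For $i=I$ this was just shown. For $i<I$, tracker $i+1$ has just
failed its test, so $\norm{\nabla f}\le\frac58g_{i+1}$.

Let $E_i$ be the number of starts of tracker $i$. By \eqref{eq:drop}, the losses at any two of
them differ by at least $\Delta_i=\frac\varepsilon4(g_i/8L)^{1/p}$. By
Proposition~\ref{prop:track},
\[
\Cost\lesssim\Big(\frac c\varepsilon\Big)^\gamma\sum_{i=0}^I2^{-i\gamma}E_i .
\]
These losses lie in an interval of length $\Delta$. Hence
$E_i\le1+\Delta/\Delta_i\lesssim1+\Delta L^{1/p}\varepsilon^{-1-1/p}$, which proves (a). Under
\eqref{eq:loj} they lie in $m$ intervals of length $2K(2g_i)^{1+1/p}$. Hence
\[
E_i\le m\Big(1+\frac{2K(2g_i)^{1+1/p}}{\Delta_i}\Big)\lesssim m\big(1+KL^{1/p}2^i\big).
\]
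The sum converges for $\gamma>1$, which proves (b). \qed

\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
The gradient inequality of \citet{loj} states that every critical point $a$ of a real-analytic
function has an open neighbourhood on which
$|f(x)-f(a)|^{\vartheta_a}\le C_a\norm{\nabla f(x)}$, for some $\vartheta_a\in(0,1)$ and
$C_a<\infty$. The critical points in $\Omega$ form a nonempty compact set. Cover it by such
neighbourhoods of $a_1,\dots,a_m$, put $f_l=f(a_l)$, and choose $p\ge2$ with
$1+\frac1p\le\min_l1/\vartheta_{a_l}$. Both $f$ and $\nabla f$ are bounded on $\Omega$, and
$\norm{\nabla f}$ is bounded away from zero on the part of $\Omega$ outside these
neighbourhoods. So \eqref{eq:loj} holds for some $K$.

Let $\psi:\R^d\to[0,1]$ be smooth, compactly supported and equal to $1$ within distance $2$ of
$\Omega$. The function $\tilde f=\psi f+(1-\psi)(f(x_0)+1)$ has the same sublevel set $\Omega$
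and satisfies \eqref{eq:loj}. It belongs to $\F_p(\beta,L)$ for some $L\ge\beta$, and then
$h_\beta\le1$. Give it the hierarchy equal to $A_k$ within distance $1$ of $\Omega$ and to
$\nabla\tilde f$ elsewhere. The path of \eqref{eq:gd} on $\tilde f$ stays in $\Omega$, so by
Proposition~\ref{prop:diff} every query lies within distance $1$ of $\Omega$. This run is
therefore also the run on $f$, and Theorem~\ref{thm:nc}(b) bounds its cost.
\end{proof}

\section{The exponents are optimal}\label{app:lower}

Throughout this appendix $x_0=0$, and algorithms are measurable and halt almost surely.

\subsection{Chains with small links}

\begin{definition}
A nonconstant $C^\infty$ function $\bar f:\R^N\to\R$ is a \emph{$\delta$-chain} if the
following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Its derivatives of orders $1$ to $p+1$ are bounded, with
$\norm{\nabla^2\bar f}\le\beta/2$ and $\norm{\nabla^{p+1}\bar f}\le L/2$.
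\item If $0\le j<N$ and $w_{j+1}=\dots=w_N=0$, then $|\partial_{j+1}\bar f(w)|\le\delta$ and
$\partial_i\bar f(w)=0$ for $i>j+1$.
\end{enumerate}
\end{definition}

We embed a chain in $\R^d$ so that distant queries reveal nothing. Let
$G=\sup\norm{\nabla\bar f}$. Fix a smooth convex $\chi$ with $\chi(t)=0$ for $t\le-1$ and
$\chi(t)=t$ for $t\ge1$, so that $\chi\ge0$ and $0\le\chi'\le1$. For $S\ge1$ and a $d\times N$
matrix $U$ with orthonormal columns $u_1,\dots,u_N$, define
\[
q(x)=\bar f(0)+3G\sqrt{S^2+\norm x^2}-10GS,\qquad
f_U(x)=\bar f(U^\top x)+GS\,\chi\Big(\frac{q(x)-\bar f(U^\top x)}{GS}\Big).
\]
Then $\nabla f_U(x)=V(x,U^\top x)$, where
\begin{equation}\label{eq:V}
V(x,w)=(1-\kappa)\,U\nabla\bar f(w)+\kappa\,\nabla q(x),\qquad
\kappa=\chi'\Big(\frac{q(x)-\bar f(w)}{GS}\Big).
\end{equation}
In particular $\norm{\nabla f_U}\le3G$.

\begin{lemma}[Embedding]\label{lem:embed}
For all $S$ large enough, independently of $d$ and $U$, we have $f_U\in\F_p(\beta,L)$. The
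function $f_U$ is convex if $\bar f$ is. It satisfies $f_U(x)\ge\bar f(U^\top x)$, with
equality and $\kappa=0$ when $\norm x\le S$. When $\norm x\ge6S$ we have $f_U(x)=q(x)$, and
$\kappa=1$ in \eqref{eq:V} for every $w$ with $\norm w\le\norm x$.
\end{lemma}

\begin{proof}
If $\norm w\le\norm x=\varrho S$, the argument of $\chi$ is within $\varrho$ of
$3\sqrt{1+\varrho^2}-10$. It is below $-1$ for $\varrho\le1$ and above $1$ for $\varrho\ge6$.
Together with $\chi\ge0$, this gives the last two sentences. The map
$(a,b)\mapsto a+GS\chi(\frac{b-a}{GS})$ is convex and nondecreasing in each argument, and $q$
is convex. This gives convexity.

We have $\norm{\nabla^jq}\le C_jGS^{1-j}$ in every dimension. By the chain rule, for
$2\le j\le p+1$,
\[
\nabla^jf_U=(1-\kappa)\,\nabla^j(\bar f\circ U^\top)+\kappa\,\nabla^jq+O(1/S).
\]
Indeed, each remaining term is $(GS)^{1-i}\chi^{(i)}$, with $i\ge2$, times a product of
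derivatives of $q-\bar f\circ U^\top$, and these are bounded independently of $S$, $d$ and $U$.
Hence $\sup\norm{\nabla^jf_U}\le\sup\norm{\nabla^j\bar f}+O(1/S)$. Take $j=2$ and $j=p+1$.
\end{proof}

\subsection{Each link costs one fine query}

\begin{lemma}\label{lem:hide}
Let $\bar f$ be a $\delta$-chain, let $S$ be as in Lemma~\ref{lem:embed}, and let $\tau_0>0$.
Put $B=N(c/2\delta)^\gamma$. There are a dimension $d$ and a hierarchy for each $f_U$ with the
following property. If an algorithm has expected cost at most $B/4$ on each of these
instances, then for some $U$ its output satisfies
\begin{equation}\label{eq:bad}
\norm{\hat x}\ge6S\qquad\text{or}\qquad|\ip{u_N}{\hat x}|\le\tau_0
\end{equation}
with probability at least $\frac12$.
\end{lemma}

\begin{proof}
\emph{The hierarchy.} The map $V(x,\cdot)$ is Lipschitz, with a constant $\Lambda_V$
independent of $x$, $d$ and $U$. Let $\delta_0=cB^{-1/\gamma}$, and choose $0<\tau\le\tau_0$
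with $\Lambda_V\sqrt N\tau\le\delta_0/2$. For a point $x$, let $j(x)$ be the largest $j$ with
$|\ip{u_j}x|>\tau$, or $0$ if there is none. Let $w(x)$ be $U^\top x$ with the coordinates
after $j(x)$ set to zero. Then $\norm{V(x,w(x))-\nabla f_U(x)}\le\delta_0/2$. Define $A_k$ by
the first case that applies.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item \emph{Void}, $2^{-k}\ge3G$: $A_k=0$.
\item \emph{Unaffordable}, $2^{-k}<\delta_0$: $A_k=\nabla f_U$. One such query costs more
than $B$.
\item \emph{Fine}, $2^{-k}<2\delta$: $A_k(x)=V(x,w(x))$.
\item \emph{Coarse}, otherwise: the same, with coordinate $j(x)+1$ of $\nabla\bar f(w(x))$ set
to zero in \eqref{eq:V} if $j(x)<N$.
\end{itemize}
A coarse level has error at most $\delta_0/2+\delta\le2^{-k}$, and the other cases are
immediate. So Assumption~\ref{ass:h} holds. By the chain property, the only columns of $U$
that occur in the formula for a coarse answer are $u_1,\dots,u_{j(x)}$. A fine answer also uses
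$u_{j(x)+1}$. If $\norm x\ge6S$, both answers equal $\nabla q(x)$.

\emph{A surrogate run.} Draw $U$ uniformly, independently of the algorithm's seed. Stop the
algorithm just before any query that would take its cost above $B$. Each fine query costs more
than $(c/2\delta)^\gamma$, so it makes at most $N-1$ of them. It makes no unaffordable query,
and at most $n_0=B(3G/c)^\gamma$ non-void ones.

In the \emph{surrogate run}, a query $x$ made after exactly $i$ fine queries is answered with
$j(x)$ and $w(x)$ computed as if $\ip{u_l}x=0$ for all $l>i$. Let $x_{i,n}$ be the $n$-th
point, among the non-void queries and the output, that this run chooses after exactly $i$ fine
queries. Set $x_{i,n}=0$ if there is no such point or if its norm is at least $6S$. By
induction on the queries, $x_{i,n}$ is a function of the seed and of $u_1,\dots,u_i$.

Conditionally on those, each $u_l$ with $l>i$ is uniform on the unit sphere of a subspace of
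dimension at least $d-N$. Chebyshev's inequality gives
\[
\Pr\big(|\ip{u_l}{x_{i,n}}|>\tau\big)\le\frac{36S^2}{\tau^2(d-N)} .
\]
There are at most $N^2(n_0+1)$ triples $(i,n,l)$, and none of $N,n_0,S,\tau$ depends on $d$.
For $d$ large, with probability at least $\frac34$ none of these events occurs.

\emph{Conclusion.} In that case every surrogate answer equals the true answer, so the two
stopped runs coincide. If they produce an output, it comes after at most $N-1$ fine queries and
therefore satisfies \eqref{eq:bad}. By Markov's inequality, the true run exceeds the budget
with probability at most $\frac14$. Hence \eqref{eq:bad} has probability at least $\frac12$ on
average over $U$, and so for some $U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Convex case.} Fix an even $C^\infty$ function $\phi$ with $\phi(t)=t^2/2$ on
$[-1,1]$, with $0\le\phi''\le1$, and with $\phi''=0$ outside $[-2,2]$. Then $|\phi'|\le2$. Let
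$K_\phi=2^{p+2}\sup|\phi^{(p+1)}|$, and set
\[
b=\frac R{\sqrt N},\qquad\lambda=\frac{32\varepsilon N^2}{R^2},\qquad
h=\max\Big\{\frac bN,\ \Big(\frac{K_\phi\lambda}L\Big)^{\frac1{p-1}}\Big\},
\]
\[
\bar f(w)=\lambda h^2\sum_{i=1}^N\phi\Big(\frac{w_{i-1}-w_i}h\Big),\qquad w_0:=b .
\]
The linear part of $w\mapsto(w_{i-1}-w_i)_i$ has norm at most $2$. So for $j\ge2$ we have
$\norm{\nabla^j\bar f}\le2^j\lambda h^{2-j}\sup|\phi^{(j)}|$. For $j=2$ this is at most
$4\lambda\le\beta/2$, because $N\le N_1/16$. For $j=p+1$ it is at most $L/2$, by the choice of
$h$. Since $\phi'(0)=0$ and $|\phi'|\le2$, the function $\bar f$ is a convex $\delta$-chain
with $\delta=2\lambda h$. By \eqref{eq:id}, $\delta\asymp\delta(N)$.

The minimum of $\bar f$ is $0$. It is attained at $w^*=(b,\dots,b)$, which has norm $R$. If
$w_N\le b/2$, then Jensen's inequality and $h\ge b/N$ give
\[
\bar f(w)\ge\lambda h^2N\,\phi\Big(\frac b{2Nh}\Big)=\frac{\lambda b^2}{8N}=4\varepsilon .
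\]
Take $S\ge R$ and $\tau_0=b/2$. By Lemma~\ref{lem:embed}, $f_U$ is convex with minimum $0$ at
$Uw^*$, so it is an admissible instance. Every point satisfying \eqref{eq:bad} has
$f_U\ge4\varepsilon$. In the first alternative this is because
$f_U=q\ge\bar f(0)\ge4\varepsilon$, and in the second because $f_U\ge\bar f\circ U^\top$. By
Lemma~\ref{lem:hide}, an algorithm of expected cost at most $B/4$ has expected loss at least
$2\varepsilon$ on some instance. Hence $\C(\varepsilon)\ge B/4\asymp N(c/\delta(N))^\gamma$.

\paragraph{Non-convex case.} We use the $C^\infty$ functions $F_N:\R^N\to\R$ of
\citet[Section~4]{cdhs}; see also \citet[Lemma~2]{acd}. They have the following properties.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item $F_N(0)-\inf F_N\le12N$, and $|\partial_iF_N|\le23$ for every $i$.
\item $\norm{\nabla^{j+1}F_N}\le\ell_j$ for each $j\ge1$, with $\ell_j$ independent of $N$.
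\item If $w_{j+1}=\dots=w_N=0$, then $\partial_iF_N(w)=0$ for $i>j+1$.
\item If $|w_N|<1$, there is a $j$ with $|w_j|<1$ and $|\partial_jF_N(w)|>1$.
\end{itemize}
Set
\[
h=\max\Big\{\frac{8\ell_1\varepsilon}\beta,\Big(\frac{8\ell_p\varepsilon}L\Big)^{1/p}\Big\},
\qquad N=\Big\lfloor\frac\Delta{48\varepsilon h}\Big\rfloor,\qquad
\bar f(w)=4\varepsilon h\,F_N(w/h).
\]
Once $M$ exceeds a constant depending on $p$, we have $N\ge1$ and $N\asymp M$. The function
$\bar f$ is a $92\varepsilon$-chain with $G\ge4\varepsilon$, and $f_U(0)-\inf f_U\le\Delta$.
Take $\tau_0=h/2$ and $S>3Gh/\varepsilon$.

Let $x$ satisfy \eqref{eq:bad}, and let $\kappa$ be as in \eqref{eq:V} with $w=U^\top x$. If
$\kappa>\frac12$, then $\norm x>S$, so $\norm{\nabla q(x)}\ge2G$ and
\[
\norm{\nabla f_U(x)}\ge2G\kappa-(1-\kappa)G>G/2>\varepsilon .
\]
If $\kappa\le\frac12$, then $\norm x<6S$, so $|w_N|<h$. There is then a $j$ with $|w_j|<h$ and
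$|\partial_j\bar f(w)|>4\varepsilon$. Since $|\ip{u_j}{\nabla q(x)}|\le3Gh/S<\varepsilon$, we
get $|\ip{u_j}{\nabla f_U(x)}|>2\varepsilon-\varepsilon=\varepsilon$.

In both cases $x$ is not $\varepsilon$-stationary. By Lemma~\ref{lem:hide}, an algorithm that
succeeds with probability $\frac23$ on every instance has expected cost more than
$B/4\asymp M(c/\varepsilon)^\gamma$ on one of them. \qed

\end{document}
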